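# Characterizing Insensitive Microaggregation via Hypertrees and Triangulations of Products of Simplices

Claude

*Autonomous unpublished manuscript*

**Abstract** A microaggregation algorithm is insensitive if replacing one record changes each cluster by at most one record. Such algorithms have been characterized only within one greedy template, where they are given by fixed sequences of total orders. We remove the template. For deterministic algorithms on sets of distinct records, with prescribed cluster sizes of at least three, insensitivity holds exactly when the clusters can be labeled so that no two outputs match the same records to the same labels in different ways. When records take finitely many values and ties are resolved by the order of serial numbers, the labeled algorithms are in bijection with the triangulations of a product of two simplices, together with one tie-breaking order per value. On numerical data, every measurable insensitive algorithm is given by such a triangulation on almost every finite sample. As a consequence, with two or more numerical attributes and clusters of size $k\ge3$, the centroid sensitivity of every insensitive algorithm exceeds $1/k$ by a factor that tends to infinity with the number of clusters.

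**Keywords** Microaggregation, Differential privacy, k-Anonymity, Matching fields, Triangulations

## 1 Introduction

Microaggregation protects a data set by partitioning it into clusters and publishing their centroids. If noise is added to the centroids to attain differential privacy, its scale depends on how far they can move when one record is replaced. For the usual heuristics, one replacement can rearrange the entire partition.

Soria-Comas, Domingo-Ferrer, Sánchez and Martínez [15] introduced *insensitive* microaggregation to prevent this. They studied algorithms that build one cluster at a time, taking the $k$ smallest remaining records under some order. Their Proposition 2 states that an algorithm of this form is insensitive if and only if its orders are total and fixed in advance.

The definition of insensitivity, however, mentions no orders, and does not even give names to the clusters. An algorithm could inspect the whole data set and build all its clusters at once. It is therefore natural to ask what the insensitive algorithms are when no form is assumed, and whether any of them avoids the growth of the sensitivity with the number of clusters.

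### 1.1 Contribution and plan of this paper

We consider deterministic algorithms that partition a set of $n$ distinct records into $m$ clusters of prescribed sizes, all at least three. We prove the following.

- **Any domain** (Proposition 3). An algorithm is insensitive if and only if its clusters can be labeled so that a fixed table decides how any given records may be matched to any given labels.
- **Categorical data** (Proposition 5). Suppose that records take $N$ values and ties are resolved by the order of serial numbers. The labeled insensitive algorithms then correspond bijectively to triangulations of $\Delta_{m-1}\times\Delta_{N-1}$ with one tie-breaking order per value. The classification is the same for all cluster sizes.
- **Numerical data** (Proposition 7). On a finite sample from a non-atomic distribution, a measurable insensitive algorithm is almost surely given by a triangulation.
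- **Sensitivity** (Propositions 8 and 9). In the categorical setting, with values embedded in $\mathbb R^d$, the sensitivity is the length of a longest path in the triangulation. On $[0,1]^d$, for fixed $d\ge2$ and clusters of size $k$, every insensitive algorithm has sensitivity $\Omega\big((\log\log m/\log\log\log m)^{1-1/d}\big)/k$.

Section 2 gives related work and background. Section 3 treats arbitrary domains, Section 4 establishes the correspondence with triangulations, and Section 5 applies it to sensitivity. Section 6 lists conclusions and open questions.

## 2 Related work and background

### 2.1 Related work

Later work has lowered the sensitivity by changing the setting of [15]. In [12] each attribute is microaggregated separately, which no longer partitions the records. In [8] a different stability notion is proposed. We know of no characterization of insensitive algorithms beyond that of [15].

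The closest mathematical work concerns the linkage matching fields of Sturmfels and Zelevinsky [16, 3], which Loho and Smith [9] extended to *tope fields*. We use their compatibility theorem and their splitting of clusters into slots. Our Proposition 4 is a version of their amalgamation construction [9, Proposition 3.15]. Oh and Yoo [11] and Yao [17] derive triangulations of products of simplices from linkage axioms, and the last step of our classification is of the same kind.

These works start from labeled objects and assume linkage. Here neither is given. We show that insensitivity forces both once clusters have three records, although it imposes nothing on clusters of one or two.

Berger et al. [2] use Ramsey's theorem to bound how many workers must switch tasks when one task is replaced. Proposition 6 uses the same device.

### 2.2 Background on insensitive microaggregation

Fix $m\ge2$ and sizes $k_1,\dots,k_m\ge3$ with sum $n$. Unequal sizes cover the larger last cluster of [15]. A *data set* is an $n$-element subset of a domain $D$ with $|D|>n$, so row positions play no role. An algorithm $M$ maps each data set $X$ to an unordered partition $M(X)$ with the prescribed sizes.

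We write $X-a+b$ for the replacement of $a$ by $b$. Two sets of equal size are *neighbors* if they differ by one replacement, and *close* if they are equal or neighbors.

**Definition 1 ([15])** $M$ is *insensitive* if, for all neighbor data sets $X,X'$, some bijection from $M(X)$ to $M(X')$ sends every cluster to a close one.

This bijection is unique, because a set of $s\ge3$ records cannot share $s-1$ records with each of two disjoint sets. We call it the *correspondence*.

The bound of three is needed. If all clusters are pairs, the union of $M(X)$ and $M(X')$ consists of alternating cycles and one alternating path of even length. Matching consecutive edges shows that every algorithm is then insensitive.

A *labeling* of $M$ is a family of maps $\theta_X:X\to[m]$ whose fibers are the clusters, with $k_i$ records labeled $i$. It is *insensitive* if equally labeled clusters of neighbor data sets are close.

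### 2.3 Background on matching fields and triangulations

A *matching field* assigns to each $n$-subset of a finite set a bijection onto $n$ fixed slots. It is a *linkage* field if, for each $(n+1)$-subset, the union of the matchings of its $n$-subsets is a tree in which every slot has degree two.

**Compatibility theorem** ([9, Proposition 3.5], based on [3]). *If two matchings of a linkage field map a set $P$ onto the same set of slots, then they agree on $P$.*

Let $V$ be a set of $N$ values. We view the support of a non-negative $m\times N$ matrix as a bipartite graph between $[m]$ and $V$. The *margins* of the matrix are its row and column sums.

**Definition 2** A *triangulation* of $\Delta_{m-1}\times\Delta_{N-1}$ is a family $\mathcal T$ of such graphs, closed under taking subgraphs, with the following property. For any non-negative margins with equal totals, exactly one non-negative matrix has those margins and support in $\mathcal T$. This matrix is called the *plan*.

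This is the usual geometric notion, written in barycentric coordinates. The maximal members of $\mathcal T$ are spanning trees, so integer margins have integer plans [5, Section 6.2].

For labels $i\ne j$, write $u\prec_{ij}v$ if $\{(i,u),(j,v)\}\in\mathcal T$. Plans with unit margins show that exactly one of $u\prec_{ij}v$ and $v\prec_{ij}u$ holds when $u\ne v$. The plan with row sums $1,2$ and three unit column sums shows that one of any three values precedes the other two. Hence $\prec_{ij}$ is a total order. Symmetrically, for fixed $u\ne v$, the same condition totally orders the labels.

## 3 Insensitivity on an arbitrary domain

Consider $n+1$ records and the partitions obtained by leaving out each record in turn. We first show that a single hypertree encodes them all.

**Proposition 1** *Let $M$ be insensitive and $|Z|=n+1$. There are $m$ subsets of $Z$, called blocks, with the following properties.*

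1. *For each $z\in Z$, the clusters of $M(Z-z)$ are obtained by deleting one record from each block. Corresponding clusters come from the same block.*
2. *Distinct blocks share at most one record, and the incidence graph of records and blocks is a tree.*
3. *In $M(Z-z)$, each block loses its record nearest to $z$ in this tree.*

*Proof.* Call $E\subseteq Z$ a block if it is nonempty and $E-e$ is a cluster of $M(Z-e)$ for every $e\in E$.

Let $C$ be a cluster of $M(Z-z)$. For $a\in C$, the corresponding cluster of $M(Z-a)$ has the form $C-a+a^*$ with $a^*\notin C$. Take distinct $a,c\in C$. The cluster of $M(Z-c)$ corresponding to $C-a+a^*$ contains $C-a-c+a^*$. Since $C-a-c$ is nonempty, that cluster is $C-c+c^*$. Thus $a^*=c^*$, and we call this common record $w$.

The cluster of $M(Z-w)$ corresponding to $C-a+w$ contains $C-a$. The sets $C-a$ overlap pairwise, so this cluster is $C$. Therefore $C+w$ is a block.

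Two blocks containing distinct records $a,b$ are equal, since each consists of $a$ and the cluster of $b$ in $M(Z-a)$. So each cluster lies in exactly one block, and corresponding clusters lie in the same one. A block is too small to contain two disjoint clusters. Every block contains a cluster of some $M(Z-e)$, and hence of every $M(Z-z)$. This proves the first property.

The incidence graph has $n+1+m$ vertices and $n+m$ edges. Consider a component with record set $R$, whose blocks have cluster sizes totaling $s$. Leaving out a record of $R$ gives $|R|-1=s$, while leaving out any other record would give $|R|=s$. Hence $R=Z$, and the graph is a tree.

Finally, root the tree at $z$. The blocks adjacent to $z$ must use all their children as their clusters. The same then follows for each subsequent level, because the parent records are already used. □

Next we show that following a cluster through a sequence of replacements, back to the original data set, always returns the same cluster. The reduction to triangles is in the spirit of [10].

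**Proposition 2** *Every insensitive algorithm has an insensitive labeling. It is unique up to one global permutation of the labels that preserves sizes.*

*Proof.* We claim that the correspondences around three pairwise neighbor data sets $X,X',X''$ compose to the identity. If their union $W$ has $n+1$ records, this follows from Proposition 1. Otherwise, $|W|=n+2$.

Suppose that the composition sends a cluster to a different, hence disjoint, cluster. Only three replacements occur, so the successive clusters have the form

$$\{a,b,c\},\quad\{b,c,d\},\quad\{c,d,e\},\quad\{d,e,f\}.$$

Then $\{a,b,c,d\}$, $\{b,c,d,e\}$ and $\{c,d,e,f\}$ are blocks of $X\cup X'$, $X'\cup X''$ and $X''\cup X$, respectively. Deleting $c$ from these unions gives three data sets inside $W-c$, with clusters $\{a,b,d\}$, $\{b,d,e\}$ and $\{d,e,f\}$. Consecutive clusters in this list share two records, so all three lie in one block of $W-c$. That block has four records, but the three clusters cover five. This proves the claim.

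Now label one data set $X_0$, and proceed by induction on the height $|X\setminus X_0|$. The lower neighbors of $X$ are the sets $X-a+p$ with $a\in X\setminus X_0$ and $p\in X_0\setminus X$. Any two of them, $X-a+p$ and $X-b+q$, are close to the lower neighbor $X-a+q$. By the claim, all of them induce the same labeling of $X$.

Two neighbors $X$ and $X-a+b$ of equal positive height have a common lower neighbor. If $a\notin X_0$, take $X-a+p$ with $p\in X_0\setminus X$. Otherwise take $X-c+b$ with $c\in X\setminus X_0$. By the claim, their correspondence also preserves labels. Every choice after $X_0$ was forced, which gives uniqueness. □

From now on, $E_i(Z)$ denotes the block containing the clusters labeled $i$.

**Definition 3** A *conflict* in a labeling consists of data sets $X,X'$, distinct records $z_1,\dots,z_r\in X\cap X'$ with $r\ge2$, and distinct labels $i_1,\dots,i_r$ such that

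$$\theta_X(z_t)=i_t,\qquad\theta_{X'}(z_t)=i_{t+1}\qquad(t\bmod r).$$

The data sets in a conflict need not be neighbors.

**Proposition 3** *A labeling is insensitive if and only if it has no conflict. Consequently, an algorithm is insensitive if and only if it has a labeling without conflicts.*

*Proof.* Assume that there is no conflict, and let $X'=X-x+x'$. For each common record $z$ whose label changes, draw an arc from $\theta_X(z)$ to $\theta_{X'}(z)$. This digraph has no directed cycle. Since cluster sizes are fixed, its arcs form a unit flow from $\theta_{X'}(x')$ to $\theta_X(x)$. They therefore form a simple path, possibly empty, and each cluster loses at most one record.

Conversely, suppose that an insensitive labeling has a conflict. Order $X\cup X'$ totally, with $z_1,\dots,z_r$ first. For each data set inside $X\cup X'$, assign the $t$-th smallest record of cluster $i$ to a slot $(i,t)$.

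Among the $n$-subsets of an $(n+1)$-set $Z$, slot $(i,t)$ receives exactly the $t$-th and $(t+1)$-th records of $E_i(Z)$. The union of these matchings is thus the tree of Proposition 1, with the star of each block replaced by a path. So we have a linkage field.

The slot $(i_t,1)$ receives $z_t$ in $X$ and $z_{t-1}$ in $X'$. This contradicts the compatibility theorem. The last assertion follows from Proposition 2. □

For any $r$ records and $r$ labels, then, at most one matching between them ever occurs. This is the fixed table announced in the introduction. It determines the output: another assignment with the same sizes would differ from $\theta_X$ along a cycle, and would thus contain a forbidden matching.

For example, fix a cost for putting each record in each cluster, and minimize the total cost subject to the sizes. If the optimum is always unique, there is no conflict. In particular, least-squares assignment to fixed sites with prescribed capacities [1] is insensitive whenever its optima are unique.

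## 4 Insensitive algorithms through triangulations

### 4.1 Enlarging the clusters

Let $\theta$ be an insensitive labeling on an infinite domain. Consider an assignment $\eta:W\to[m]$ of a finite set, with at least $k_i$ records labeled $i$ for every $i$. We call $\eta$ *coherent* if $\eta|_X=\theta_X$ whenever $X\subseteq W$ contains exactly $k_i$ records of each label $i$. Write $e_j$ for the $j$-th unit vector.

**Proposition 4** *Let $w=(w_1,\dots,w_m)$ be an integer vector with $w_i\ge k_i$. Every set $W$ of $\sum_iw_i$ records has exactly one coherent assignment $\theta^w_W$ with sizes $w$. These assignments form an insensitive labeling. If $z\notin W$ lies in its block $E_j(W+z)$, then extending $\theta^w_W$ by $z\mapsto j$ is coherent.*

*Proof.* The first two assertions hold for the original sizes. Assume them for $w$, and fix $j$ and a set $Z$ with one more record.

By Proposition 1, the assignments $\theta^w_{Z-z}$ with $z\in E_j(Z)$ give label $j$ to $E_j(Z)-z$ and have all other clusters in common. They therefore have a common extension $\eta$ whose cluster $j$ is $E_j(Z)$.

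An assignment with sizes $w+e_j$ is coherent exactly when every deletion of a record labeled $j$ leaves it coherent, since each test set $X$ omits such a record. Thus $\eta$ is coherent, which also proves the last assertion for $w$. Conversely, this criterion forces cluster $j$ of any coherent assignment into $E_j(Z)$, and so forces the assignment to be $\eta$.

Let $Z,Z'$ be neighbors. Both $E_j(Z)$ and $E_j(Z')$ contain cluster $j$ of $\theta^w_{Z\cap Z'}$, so they are close. Choose $z$ in that cluster. The other clusters of the new assignments are those of $\theta^w_{Z-z}$ and $\theta^w_{Z'-z}$, which are close by induction. □

### 4.2 Data sets with categorical attributes

Let $D=V\times\mathbb Q$ with $|V|=N$, so that a record consists of a value and a serial number. Records with equal values remain distinct, and a replacement may have any serial number.

A *shift* is a bijection between sets of records that preserves values and, within each value, the order of the serial numbers. An algorithm is *order-invariant* if it commutes with shifts. In other words, serial numbers serve only to break ties.

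---

**Algorithm 1** Microaggregation from a triangulation

**let** $\mathcal T$ be a triangulation of $\Delta_{m-1}\times\Delta_{N-1}$
**let** $<_u$ be a total order on $[m]$, for each $u\in V$

1. Count the number $x_u$ of records of $X$ with each value $u$.
2. Let $A$ be the plan with row sums $k_i$ and column sums $x_u$.
3. For each $u$, sort its records by serial number. Taking the labels $i$ in the order $<_u$, give the next $A_{iu}$ records to cluster $i$.

---

**Proposition 5** *Algorithm 1 gives a bijection between the pairs $(\mathcal T,(<_u)_{u\in V})$ and the insensitive labelings of order-invariant algorithms on $V\times\mathbb Q$. In particular, for equal cluster sizes $k\ge3$, the number of order-invariant insensitive algorithms is*

$$\tau(m,N)\,(m!)^{N-1},$$

*where $\tau(m,N)$ is the number of triangulations of $\Delta_{m-1}\times\Delta_{N-1}$.*

*Proof.* Algorithm 1 is clearly order-invariant. Suppose that it has a conflict. The two matchings in the conflict have count matrices with equal margins and supports in $\mathcal T$, so these matrices are equal. Hence $z_t$ and $z_{t-1}$ have the same value for all $t$, say $u$. Both matchings then follow the order $<_u$, so they coincide, a contradiction. By Proposition 3, the labeling is insensitive.

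Conversely, let $\theta$ be an insensitive labeling of an order-invariant algorithm. We recover its parameters in four steps.

*Shifts preserve labels.* A shift that changes one serial number sends each cluster to a close one. It therefore agrees with the correspondence and preserves labels. Every shift is a composition of such shifts: both sets can be moved to a common set with large serial numbers, starting with the largest record of each value. It follows that shifts also preserve coherence.

*Records can be duplicated.* Let $\eta$ be coherent on $W$, with $\eta(z)=j$. Choose a new record $\tilde z$ with the value of $z$, such that no record of that value lies between them. The shift from $W$ to $W-z+\tilde z$ shows that $\tilde z\in E_j(W+\tilde z)$. By Proposition 4, adding $\tilde z$ with label $j$ preserves coherence.

*The triangulation.* Let $\mathcal T$ consist of all subgraphs of the supports of count matrices of coherent assignments. By Proposition 4, all integer margins with row sums at least $k_i$ are attained with support in $\mathcal T$. The attained margins form a finite union of closed cones. By scaling and density, all non-negative margins with equal totals are attained.

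Suppose that two different matrices attain the same margins. Their difference contains an alternating cycle. So there are distinct labels $i_t$, distinct values $u_t$ and coherent assignments $\eta,\eta'$ with the following property: for each $t$ modulo the cycle length, $\eta$ gives label $i_t$ to a record of value $u_t$, and $\eta'$ gives label $i_{t+1}$ to a record of value $u_t$.

Duplicate records until $\eta$ and $\eta'$ have the same sizes $w$. Then shift both so that the chosen record of value $u_t$ is $(u_t,0)$. This is a conflict in $\theta^w$, contradicting Propositions 3 and 4. Hence $\mathcal T$ is a triangulation.

*The tie-breaking orders.* Suppose that two records of value $u$, in increasing serial order, have distinct labels $(i,j)$ in one output. Suppose that two such records have labels $(j,i)$ in the same or another output. Shifting both pairs to serial numbers $0,1$ gives a conflict. Therefore, when all $n$ records have value $u$, each label occupies one run. These runs define $<_u$, and every output follows this order. So $\theta$ is produced by Algorithm 1.

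For injectivity, suppose that $\theta$ was built from $\mathcal T_0$ and some orders. Data sets with a single value reveal the orders. Any larger assignment that has support in $\mathcal T_0$ and follows the orders is coherent, because its restrictions retain both properties. By uniqueness in Proposition 4, these are all the coherent assignments. The recovered triangulation is thus contained in $\mathcal T_0$, and uniqueness of plans makes them equal.

There are $\tau(m,N)(m!)^N$ choices of parameters. For equal sizes, each algorithm has exactly $m!$ insensitive labelings by Proposition 2. □

For two clusters, $\mathcal T$ is just the order $\prec_{12}$, so every such algorithm sorts the records and cuts the list.

For three clusters, Santos [13] relates triangulations to lozenge tilings and shows that there are $2^{\Theta(N^2)}$ of them. Only $2^{O(N\log N)}$ arise from cost functions, and at most $3!\,(N!)^2$ arise from sequences of orders on the values. Already for $N=4$, there are $4488$ triangulations against at most $3456$ from sequences of orders. Asymptotically, almost none of the triangulations comes from the template of [15].

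### 4.3 Data sets with numerical attributes

Numerical records need not repeat, and an algorithm on them need not have any invariance. Ramsey's theorem supplies a substitute for both.

**Proposition 6** *For given $n$ and $N$ there is a $t$ with the following property. Let $M$ be insensitive, and let $A_u$, for $u\in V$, be disjoint ordered sets of $t$ records. Then there are subsets $B_u\subseteq A_u$ of size $n+1$ on whose union $M$ agrees with an order-invariant insensitive algorithm $M^*$, when the records of $B_u$ are read as having value $u$.*

*Proof.* Fix a count vector $(x_u)$ with sum $n$. Color each choice of $x_u$ records from every $A_u$ by its partition, written in terms of values and ranks within values. The product Ramsey theorem [7, Section 5.1] gives subsets of the $A_u$, of any desired size, on which this coloring is constant, provided that $t$ is large enough.

Apply it successively to the finitely many count vectors. The resulting colors define $M^*$. Two neighbor data sets involve only $n+1$ records, so they can be copied into $\bigcup_uB_u$. Thus $M^*$ is insensitive. □

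We call an algorithm on $[0,1]^d$ *measurable* if the partition of the indices is a Borel function of the tuple of distinct records.

**Proposition 7** *Let $M$ be a measurable insensitive algorithm on $[0,1]^d$. Draw $N\ge n$ independent records from a non-atomic distribution. Almost surely, there is one triangulation of $\Delta_{m-1}\times\Delta_{N-1}$ whose plans give $M(X)$ for every $n$-subset $X$ of the sample. The relevant plan has row sums $k_i$ and column sums equal to the indicator of $X$.*

*Proof.* The *pattern* of an $N$-tuple is the list of partitions that $M$ gives to its $n$-subsets, written in terms of indices. There are finitely many patterns, so it suffices to consider one with probability $p>0$.

Take $t$ from Proposition 6, and draw $t$ independent records for each of the $N$ positions. Applying Jensen's inequality in each position in turn shows that all $t^N$ transversal tuples have this pattern with probability at least $p^{t^N}$. This is the classical box argument [6].

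The records are almost surely distinct, so there are disjoint sets $A_u$ all of whose transversals have the pattern. The algorithm $M^*$ of Proposition 6 then has that pattern on records with distinct values. Proposition 5 supplies the triangulation. □

The conclusion fails for some algorithms on finite domains. Take three disjoint sets $T_1,T_2,T_3$ of $k$ records, and two further records $a,b$. A data set omits two of these $3k+2$ records. Put the records of $T_i$ in cluster $i$, and let $a,b$ fill any vacancies. If there are vacancies in both clusters $i$ and $i+1$ modulo $3$, send $a$ to $i$ and $b$ to $i+1$.

If $Z$ omits a record $x\in T_2$, all clusters of its data sets lie in the blocks $T_1+a$, $T_2-x+a+b$ and $T_3+b$. The cases of $T_1$ and $T_3$ are symmetric. If $Z$ omits $a$, the blocks are the sets $T_i+b$, and similarly for $b$. So the algorithm is insensitive.

However, the pair $(a,b)$ orders the three labels cyclically, which no triangulation does by Section 2.3. For matching fields, examples not arising from triangulations appear in [4].

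## 5 Sensitivity of the centroids

Suppose that the values lie in $\mathbb R^d$, and let $c_i(X)$ be the mean of cluster $i$ under an insensitive labeling. Laplace noise for the list of centroids is calibrated to

$$\Delta(M)=\sup_{X,X'\text{ neighbors}}\ \sum_{i=1}^m\|c_i(X)-c_i(X')\|_1 .$$

For equal sizes, [15] bounds this by $m/k$ times the diameter of the domain. The classification gives its exact value.

**Proposition 8** *For Algorithm 1 with $V\subset\mathbb R^d$,*

$$\Delta(M)=\max\ \sum_{t=1}^L\frac{\|u_t-u_{t-1}\|_1}{k_{i_t}},$$

*where the maximum is over the paths $u_0,i_1,u_1,\dots,i_L,u_L$ that belong to $\mathcal T$. For equal sizes and fixed $\mathcal T$, the quantity $k\Delta(M)$ does not depend on $k$.*

*Proof.* Let $y$ count the values in the union of two neighbor data sets. Let $F$ be the support of the plan with row sums $k_i+1/m$ and column sums $y$. Each component has an integer total, so one component contains all the rows. Thus $F$ is a tree on the rows and the values present.

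Cut an edge of $F$. Suppose that the side containing its row endpoint has $r$ rows, with sizes totaling $K$, and columns with counts totaling $Y$. The entry on this edge is $K+r/m-Y>0$, whence $K-Y\ge0$.

Now use row sums $k_i$ and column sums $y-e_u$, for a value $u$ that is present. The unique real matrix on $F$ with these margins has entry $K-Y$ or $K-Y+1$ on the edge. It is non-negative, so it is the plan. The two data sets therefore have plans supported on $F$. Their difference alternates between $+1$ and $-1$ along a path, which proves the upper bound.

Conversely, extend a path in $\mathcal T$ to a spanning tree in $\mathcal T$. Give cluster $i_t$ one record of value $u_{t-1}$, and fill all remaining places along edges of the tree. Replacing each designated value $u_{t-1}$ by $u_t$ gives a second plan. The column sums differ by $e_{u_L}-e_{u_0}$, so the two plans belong to neighbor data sets and attain the stated sum. □

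On $[0,1]$, sorting has sensitivity $1/k$ for any number of clusters. We now show that no insensitive algorithm achieves a comparable bound with two attributes, regardless of its information loss. Measurability is not required.

**Proposition 9** *Let $d,s\ge2$ be integers, $N=s^d$ and $m\ge N^{N!}$. Every insensitive algorithm on $[0,1]^d$ satisfies*

$$\Delta(M)\ge\frac{s^{d-1}}{\max_ik_i}.$$

*Consequently, for fixed $d\ge2$, equal sizes $k\ge3$ and all sufficiently large $m$,*

$$\Delta(M)\ge\frac{c_d}{k}\left(\frac{\log\log m}{\log\log\log m}\right)^{1-1/d},$$

*where $c_d>0$ depends only on $d$.*

*Proof.* Let $V$ be the grid of $N$ points with spacing $1/(s-1)$. Apply Proposition 6 to disjoint sets $A_u$ within $L_1$-distance $\delta$ of the grid points. Moving the records to the grid moves each centroid by at most $\delta$, so $\Delta(M)\ge\Delta(M^*)-2m\delta$. Let $\mathcal T$ be the triangulation of $M^*$. We show that it contains a path through all of $V$.

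Color each pair of labels $i<j$ by the order $\prec_{ij}$, using at most $N!$ colors. Following [14], associate with each label the vector that lists, for every color, the largest number of labels in an increasing monochromatic chain ending there. Different labels have different vectors. Since $m>(N-2)^{N!}$, there is a chain $i_1<\dots<i_{N-1}$ whose consecutive pairs all have the same order, say $u_0\prec\dots\prec u_{N-1}$.

For each fixed pair of values, the induced relation on labels is transitive by Section 2.3. Hence $\{(i_a,u),(i_b,v)\}\in\mathcal T$ whenever $a<b$ and $u\prec v$. No member of $\mathcal T$ can then contain the crossing pair $\{(i_a,v),(i_b,u)\}$.

Consider the plan with row sums $2$ on these labels and $0$ elsewhere, and column sums $1,2,\dots,2,1$. It has no crossing pair, so it is obtained by filling rows and columns greedily in order. Its support is the path

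$$u_0,\ i_1,\ u_1,\ \dots,\ i_{N-1},\ u_{N-1}.$$

The steps of this path have total length at least $(N-1)/(s-1)\ge s^{d-1}$. Apply Proposition 8 and let $\delta\to0$. The last assertion follows by taking the largest admissible $s$, since $\log\log(N^{N!})=\Theta(N\log N)$. □

## 6 Conclusions

For prescribed cluster sizes of at least three, insensitivity forces permanent cluster labels and a data-independent table of matchings. Sequences of total orders are a special case. The general object is a triangulation of a product of two simplices: exactly so for order-invariant algorithms on categorical data, and almost surely for measurable algorithms on numerical samples. This structure also rules out sensitivity $O(1/k)$, uniformly in the number of clusters, for insensitive algorithms with two or more numerical attributes.

The following questions remain open here:

- We do not know the true growth rate in Proposition 9. Our bound diverges very slowly, and does not preclude small sensitivity at practical sizes.
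- If records with identical values are treated as interchangeable, insensitivity is weaker on tied data, and Proposition 5 does not classify it. Propositions 7 and 9 use only distinct points and are unaffected.
- Algorithms whose cluster sizes depend on the data lie outside our characterization.
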